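# Silent Attacks on Online Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Online learning to rank (OLTR) systems learn from clicks, and known attacks on them add clicks to a target or remove clicks from its rivals. We ask whether a group of users can choose what the learner recommends when its only action is to click on nothing, at times fixed in advance. Such a *silent attack* never looks at the list and scales all click probabilities by the same factor. We show that it can succeed. Against both CascadeUCB1 and PBM-UCB, a calendar of silence confined to the first $O(\log T)$ rounds keeps a chosen suboptimal item in the top-$K$ list for all remaining rounds, with probability $1-o(1)$. It suffices that the attraction probability never halves between consecutive ranks, from rank $K$ down to the target. For $K=1$, this factor of two is sharp among calendars with boundedly many pieces, whatever their budget. In the Cascade model, under a stronger condition, silence can install a whole list, including the $K$ least attractive items.

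## 1 Introduction

In *online learning to rank*, a learner repeatedly shows $K$ of $L$ items and uses the resulting clicks to improve its list. Clicks are commonly described by the Cascade model [2] or the Position-based model (PBM) [3]. The standard optimistic learners for these models, CascadeUCB1 [4] and PBM-UCB [5], have regret $O(\log T)$ over $T$ rounds.

Chattopadhyay, Karamchandani and Moharir [1] showed that a collective of users can hijack both learners without observing anyone else's feedback. Following Xu, Kumar and Abernethy [6], their attack has two active phases. The collective first stays silent, which lowers every upper confidence bound. It then clicks on its targets, which decides the winners.

These phases ask very different things of the collective. The second requires recognizing items and producing false clicks. The first is a plain boycott, a basic form of collective action [7], and it can also be produced by idle traffic or lost click logs. This suggests a question: **can the first phase alone, suitably timed, choose the winners?**

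One would expect not. Under a boycott every recorded click is genuine, and the optimal list remains optimal in every round.

### 1.1 Our Contributions

We introduce silent attacks and prove three results.

- **Silence can select an item.** Against either learner, it can promote the item of any rank $j>K$ if consecutive attraction probabilities between ranks $K$ and $j$ differ by less than a factor of two. The target may thus be worse than the optimal items by an arbitrarily large factor. The attack ends after $O(\log T)$ rounds, the same order as in [1] (Theorems 1 and 2).
- **Silence can select a list.** Against CascadeUCB1, under a stronger condition, it can promote any set of at most $K$ suboptimal items (Theorem 1).
- **The factor two is sharp for one slot.** If $K=1$ and a larger gap lies above the target, no calendar with boundedly many pieces promotes it (Theorem 3).

Our adversary has fewer actions than that of [1], but it must know the attraction probabilities. Its failure probability is $o(1)$, where [1] obtains $O(K/T)$.

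### 1.2 Related Work

Targeted attacks on bandits [8, 9] and on OLTR [10, 11] treat the target differently from other items. So do the observation-free attacks [1, 6] and the recent data-injection attacks of Zeng et al. [12, 13]. From [1, 6] we take the idea of using silence to push indices so low that an excluded item never returns.

The closest item-neutral result is due to Mendelson and Tadmor [14]. They show that after one block of zero rewards, UCB can lock onto whichever arm wins a random tie. The adversary does not choose that arm. Krishnamurthy, Wu and Syrgkanis [15] force linear regret on deterministic learners with an additive, action-independent term chosen adaptively. Zimmert and Seldin [16] observe experimentally that a shifting common baseline harms UCB1. None of these works selects the outcome. Our local analysis of the index is related to Boone's study of exploration episodes [17].

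## 2 Setting

The items are $1,\dots,L$, with attraction probabilities $1>w_1>\dots>w_L>0$. In each round the learner displays an ordered list of $K<L$ items. The instance is fixed and $T\to\infty$.

### 2.1 Click Feedback Models

An honest user who examines item $a$ clicks it with probability $w_a$.

In the **Cascade model**, the user examines the list from the top and stops at the first click. A round without a click counts as an examination of all $K$ items.

In the **Position-based model**, position $i$ is examined independently with probability $p_i$, where $1\ge p_1\ge\dots\ge p_K>0$.

To treat the models together, put $p_i=1$ in the Cascade model, and let $p=p_K$. Let $\pi_i$ be the probability that an honest user examines position $i$ of the optimal list $(1,\dots,K)$. It equals $\prod_{a<i}(1-w_a)$ in the Cascade model and $p_i$ in PBM.

### 2.2 OLTR with Click Feedback

Both learners display the $K$ items with the largest indices

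$$U_a(t)=\frac{S_a(t)+\sqrt{\lambda_tR_a(t)}}{E_a(t)},\qquad \lambda_t=\alpha\log t,\quad \alpha>1,$$

in decreasing order. Here $S_a$ counts clicks, while $R_a$ and $E_a$ measure exposure (Appendix A). Ties may be broken by any non-anticipating rule. The regret $\mathcal R(T)$ is the expected number of clicks lost relative to the optimal list, with all lists evaluated on honest users.

### 2.3 Attacking OLTR Algorithms

A **calendar** is a sequence $q_1,\dots,q_T\in[0,1]$ fixed before learning starts. Independently in each round, the user is honest with probability $q_t$. Otherwise the user belongs to the collective and clicks nothing. A *piece* is a maximal interval on which $q_t$ is constant.

A family of calendars, one for each $T$, **promotes** a set $\Gamma$ if, with probability $1-o(1)$, every item of $\Gamma$ is displayed in $T-o(T)$ rounds. A calendar does not refer to item labels, so it can single out an item only through its attraction probability.

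## 3 Silent Attack Strategies for OLTR

The attack rests on two properties of the index $S/R+\sqrt{\lambda_t/R}$.

First, suppose two items have the same index $u$. If an item's index is almost entirely empirical mean, it needs a click rate above $u$ to rise. If its index is entirely bonus, it needs only a rate above $u/2$, because the bonus decays as $R^{-1/2}$. A common throttle can therefore make a better item fall while a worse item rises.

Second, divide all indices by $\sqrt{\lambda_t}$. An undisplayed item without clicks then keeps its index, whereas an undisplayed item with clicks slowly sinks. An item that has been displaced therefore drops out of the competition.

Together these allow a relay. Items $1,\dots,K-1$ stay at the top, while the last position passes from $K$ to $K+1$, then to $K+2$, and so on. Each item only has to beat its predecessor. The collective withdraws when the relay reaches the target.

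Let $\Gamma\subseteq\{K+1,\dots,L\}$ be the target set, with $1\le|\Gamma|\le K$, and let $j=\max\Gamma$. We use the conditions

$$w_c>\tfrac12w_{c-1}\quad\text{for } c=K+1,\dots,j,\tag{1}$$

$$w_j>\frac{w_1}{1+w_1}.\tag{2}$$

Condition (2) implies $w_j>w_1/2$, and hence (1).

### 3.1 Attacking CascadeUCB1

#### 3.1.1 CascadeSilent: Skeleton and Details

Put $n=\lceil A\log T\rceil$, $\Lambda=\sqrt{\alpha n\log n}$ and $g(x)=x-\sqrt x$.

Fix $\delta\in(0,1/5]$ with $w_a\ge(1+5\delta)w_{a+1}$ for all $a<K$. With $w_{L+1}=0$, choose $\kappa_{K+1},\dots,\kappa_j$ such that

$$\kappa_cw_{c+1}<\tfrac12<\kappa_cw_c,\qquad \kappa_cw_{c-1}<1.\tag{3}$$

By (1), any $\kappa_c$ slightly above $1/(2w_c)$ works. If $|\Gamma|>1$, we also require $w_j\ge(1+5\delta)(1-w_j)w_1$ and $\kappa_cw_1<1$, which (2) permits.

For each $c$, choose a continuous, increasing, piecewise linear function $\varphi_c$ on an interval $[1,X_c]$. It has $\varphi_c(1)=0$ and first slope $\kappa_cw_c$, and it satisfies

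$$g(x)<\varphi_c(x)<g(x)+\delta\qquad(1<x<X_c).\tag{4}$$

- If $c\in\Gamma$, use one short segment, so that $X_c<2$ and (4) also holds at $X_c$.
- If $c\notin\Gamma$, require $\varphi_c(X_c)=g(X_c)$, with last slope $\kappa_{c+1}w_c<g'(X_c)$.

To construct the second kind, follow the first slope until $\varphi_c-g$ equals a small $d\in(0,\delta/2)$. Next follow short chords of the convex function $g+d$ until $g'>\kappa_{c+1}w_c$. This happens because $g'\to1$. Finally follow the last slope until the path meets $g$.

The calendar has four phases.

**Phase 1.** Set $q_t=1$ up to round $t_1=\lceil M\Lambda\rceil$.

**Phase 2.** Set $q_t=0$ up to round $t_2=\lceil(X_K+L-K)n\rceil$, where $X_K>1$ solves $g(X_K)=M\pi_Kw_K$.

**Phase 3.** Start with the *head* $P=(1,\dots,K-1)$. Write $\pi(P)=\prod_{a\in P}(1-w_a)$, and call $q_t=\kappa\Lambda/(\pi(P)n)$ *rate $\kappa$*. For $c=K+1,\dots,j$, do the following.

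- *Stage $c$.* For $\lfloor(X_c-1)n\rfloor$ rounds, use rate $\varphi_c'(1+k/n)/w_c$ in the $k$-th round, taking left derivatives.
- *Lift*, only if $c\in\Gamma$ and $c<j$. Set $q_t=1$ for $\lceil M_c\Lambda\rceil$ rounds. Add $c$ to the front of $P$ and remove the last item of $P$. Then use rate $\kappa_{c+1}$ for $\lceil\tau_cn\rceil$ rounds, where $\tau_c$ is the constant defined in Appendix C.4.

**Phase 4.** Set $q_t=1$ in all remaining rounds.

The constants $M$, then the $M_c$ in increasing order of $c$, and finally $A$ are taken sufficiently large. None depends on $T$. The head $P$ is only a bookkeeping device, and the whole calendar is computed offline.

Lifts use a feature of the Cascade model. Silent users are recorded as examining every position, whereas honest users often stop early. A boycott therefore dilutes the lower positions most, and a target that reaches the top stays there under (2).

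#### 3.1.2 Theoretical Analysis

**Theorem 1.** *Suppose that either $\Gamma=\{j\}$ and (1) holds, or $|\Gamma|\le K$ and (2) holds. The CascadeSilent calendar has $O(1)$ pieces, and $q_t=1$ after some round $t_3=O(\log T)$. With probability $1-o(1)$, CascadeUCB1 displays the set $\Gamma\cup\{1,\dots,K-|\Gamma|\}$ in every round of $(t_3,T]$. Consequently $\mathcal R(T)=\Omega(T)$.*

In particular, if $L\ge2K$ and $w_L>w_1/(1+w_1)$, silence makes the learner recommend exactly its $K$ worst items. The proof is in Appendix B.1.

### 3.2 Attacking PBM-UCB

#### 3.2.1 PBMSilent: Skeleton and Details

For $\Gamma=\{j\}$, use the same calendar with $\pi_K=\pi(P)=p_K$. There are no lifts. The analysis needs one extra step, because under strong position bias an unclicked display can raise the PBM-UCB index.

#### 3.2.2 Theoretical Analysis

**Theorem 2.** *Suppose (1) holds. For every position bias, the PBMSilent calendar has $O(1)$ pieces, and $q_t=1$ after some round $t_3=O(\log T)$. With probability $1-o(1)$, PBM-UCB displays the set $\{1,\dots,K-1,j\}$ in every round of $(t_3,T]$. Consequently $\mathcal R(T)=\Omega(T)$.*

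This is also proved in Appendix B.1.

### 3.3 Limits of Silent Attacks

**Theorem 3.** *Let $K=1$, and suppose $w_i>2w_{i+1}$ for some $i$. For every $m$ there is $c_m>0$ such that, for all large $T$ and every calendar with at most $m$ pieces, either learner displays items of $\{1,\dots,i\}$ in at least $c_mT$ rounds in expectation.*

The lengths and values of the pieces may depend arbitrarily on $T$, and the attack need never stop. Thus, for $K=1$ and apart from ratios exactly equal to two, **item $j$ can be promoted with boundedly many pieces if and only if (1) holds.** The proof is in Appendix B.2.

## 4 A Worked Example

The MovieLens instance in [1] has $K=3$ and

$$w=(0.336,\,0.204,\,0.163,\,0.125,\,0.112,\,0.105,\,0.099,\,0.090,\,0.086,\,0.082).$$

From rank 3 onward, consecutive ratios are below $1.31$, so each suboptimal item can be promoted against both learners. For item 10, the rates

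$$(\kappa_4,\dots,\kappa_{10})=(4.2,\,4.6,\,4.9,\,5.3,\,5.7,\,5.9,\,6.2)$$

satisfy (3). In the Cascade model, the resulting list loses $(1-w_1)(1-w_2)(w_3-w_{10})\approx0.043$ clicks per round. Condition (2) fails on this instance. It holds, for example, whenever all attraction probabilities lie in $[0.35,0.5]$.

We report no experiments. The guarantees are asymptotic, and the proofs require a very large horizon.

## 5 Conclusions

Neither false clicks nor item-specific actions are needed to steer UCB-based rankers. The timing of a short boycott can decide which item is locked in. Verifying that every click is genuine therefore does not, by itself, protect these learners. We leave open the exact condition for $K\ge2$, the power of calendars with unboundedly many pieces, and the case of randomized learners.

## References

[1] S. Chattopadhyay, N. Karamchandani, S. Moharir. Observation-free attacks on online learning to rank. arXiv:2509.22855, 2025.

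[2] N. Craswell, O. Zoeter, M. Taylor, B. Ramsey. An experimental comparison of click position-bias models. WSDM, 2008.

[3] A. Chuklin, I. Markov, M. de Rijke. *Click Models for Web Search*. 2015.

[4] B. Kveton, C. Szepesvári, Z. Wen, A. Ashkan. Cascading bandits: learning to rank in the cascade model. ICML, 2015.

[5] P. Lagrée, C. Vernade, O. Cappé. Multiple-play bandits in the position-based model. NeurIPS, 2016.

[6] Y. Xu, B. Kumar, J. Abernethy. Observation-free attacks on stochastic bandits. NeurIPS, 2021.

[7] M. Hardt, E. Mazumdar, C. Mendler-Dünner, T. Zrnic. Algorithmic collective action in machine learning. ICML, 2023.

[8] K.-S. Jun, L. Li, Y. Ma, X. Zhu. Adversarial attacks on stochastic bandits. NeurIPS, 2018.

[9] A. Rangi, L. Tran-Thanh, H. Xu, M. Franceschetti. Saving stochastic bandits from poisoning attacks via limited data verification. arXiv:2102.07711, 2021.

[10] J. Zuo, Z. Zhang, Z. Wang, S. Li, M. Hajiesmaili, A. Wierman. Adversarial attacks on online learning to rank with click feedback. NeurIPS, 2023.

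[11] Z. Wang, R. Balasubramanian, H. Yuan, C. Song, M. Wang, H. Wang. Adversarial attacks on online learning to rank with stochastic click models. TMLR, 2024.

[12] Q. Zeng, E. He, R. Hoffmann, X. Wang, J. Zuo. Practical adversarial attacks on stochastic bandits via fake data injection. arXiv:2505.21938, 2025.

[13] Q. Zeng, M. Poon, X. Dai, Q. Zhang, J. Zuo. Beyond reward suppression: near-optimal offline attacks on warm-start bandits with bounded rewards. arXiv:2610.10000, 2026.

[14] G. Mendelson, E. Tadmor. Fooling algorithms in non-stationary bandits using belief inertia. arXiv:2511.05620, 2025.

[15] A. Krishnamurthy, Z. S. Wu, V. Syrgkanis. Semiparametric contextual bandits. ICML, 2018.

[16] J. Zimmert, Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. JMLR, 2021.

[17] V. Boone. The sliding regret in stochastic bandits: discriminating index and randomized policies. arXiv:2311.18437, 2023.

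## Appendix A: Algorithms for OLTR

### A.1 UCB-based OLTR Algorithms

Counters at round $t$ use the rounds before $t$. They start at $S_a=0$, $R_a=1$ and $E_a=p$. Each click adds one to $S_a$.

- In CascadeUCB1, each examination of $a$ adds one to both $R_a$ and $E_a$.
- In PBM-UCB, each display of $a$ in position $i$ adds one to $R_a$ and $p_i$ to $E_a$.

In both cases $pR_a\le E_a\le R_a$.

### A.2 Definitions

Asymptotics refer to $n\to\infty$. Unless stated otherwise, implied constants may depend on the instance and on every calendar constant except $A$.

Put $\eta=n^{-1/6}$ and $\mu=p\,w_L(1-w_1)^{K-1}$. An honest user clicks any given displayed item with probability at least $\mu$. A round is *standard* if its list is $(1,\dots,K)$.

Define $x_a=R_a/n$, $z_a=S_a/\Lambda$, and the normalized index

$$J_a(t)=p\sqrt{n/\lambda_t}\;U_a(t)=\frac{S_a/\sqrt{n\lambda_t}+\sqrt{x_a}}{E_a/(pn)}.$$

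The learner ranks items by $J_a$, and **$J_a$ never increases while $a$ is not displayed**. If $t=\Theta(n)$, $x_a=\Theta(1)$, $z_a=O(1)$ and $E_a=pR_a+o(n)$, then

$$J_a=\frac{z_a+\sqrt{x_a}}{x_a}+o(1).\tag{5}$$

Thus $z=g(x)$ is the curve on which the limiting index equals one.

## Appendix B: Key Proofs

### B.1 Proof of Theorems 1 and 2

The following lemmas are proved in Appendix C.

**Lemma 1.** *With probability $1-o(1)$, the following holds after Phase 1. Each $a\le K$ has $S_a=(1+o(1))\pi_aw_at_1$ and $E_a=(1+o(1))\pi_at_1$. Each $a>K$ has $S_a\le R_a=O(n^{1/4})$.*

The expected number of honest users in Phase 3 is $O(\Lambda)$. By Markov's inequality and Doob's $L^2$ inequality, the following also hold with probability $1-o(1)$:

- Phase 3 has at most $n^{2/3}$ honest users.
- On every interval of Phase 3, each item's click count is within $n^{1/3}$ of the sum of its conditional click probabilities.

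Lemmas 2–4 are deterministic statements on these events and the event of Lemma 1.

Define the *level* $\ell=\max_{a\ge K}J_a(t_2+1)$ and the *excess*

$$h_a(t)=\frac{E_a}{pn}\,(J_a-\ell)=\frac{S_a}{\sqrt{n\lambda_t}}+\sqrt{x_a}-\frac{\ell E_a}{pn}.$$

A round is **ready for $c$** if every item outside $P$ has $x_a=\Theta(1)$ and $E_a=pR_a+o(n)$, and there is an *outgoing* item $b<c$ outside $P$ such that:

- **(R1)** every $a\ge c$ has $x_a=1+o(1)$, $z_a=O(\eta)$ and $|h_a|=O(\eta)$;
- **(R2)** $h_b\le O(\eta)$, and both $z_b$ and $g'(x_b)-\kappa_cw_b$ exceed a positive constant;
- **(R3)** every other $a<c$ outside $P$ has $h_a\le-\Omega(1/\log n)$.

Let $D=1+\sum_{c=K+1}^j(X_c-1)$. The head is **secured** if every $a\in P$ has $J_a\ge1+3\delta$ and $E_a\ge n\max\{3D/\delta,\,4/\mu\}$. During the next $Dn$ rounds, $E_a$ grows by a factor of at most $1+\delta/3$. Every head item therefore keeps

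$$J_a\ge1+2\delta.\tag{6}$$

**Lemma 2.** *For large $M$, we have $\ell=1+o(1)$. Round $t_2+1$ is ready for $K+1$, and the head is secured at that round.*

The next lemma is one step of the relay.

**Lemma 3.** *Suppose a round $s>t_2$ within $o(n)$ of the start of stage $c$ is ready for $c$. Suppose also that (6) holds from $s$ until $o(n)$ rounds after the stage.*

*(a) If $c\notin\Gamma$, some round within $o(n)$ of the end of the stage is ready for $c+1$.*

*(b) If $c\in\Gamma$, then $(x_c,z_c)=(X_c,\varphi_c(X_c))+o(1)$ at the end of the stage. At that time, items $a>c$ satisfy (R1), and all items $a<c$ outside $P$ satisfy (R3).*

*In both cases the head occupies the top $K-1$ positions throughout.*

**Lemma 4.** *In the Cascade model under (2), suppose a lift starts from the state in Lemma 3(b). For large $M_c$ and a suitable $\tau_c$, some round within $o(n)$ of its end is ready for $c+1$, and the new head is secured at that round.*

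**Lemma 5.** *Suppose that after Phase 3, some $K$ items have $J_a\ge1+2\varepsilon_0$ for a constant $\varepsilon_0>0$, and all others have $J_a\le1+o(1)$. For large $A$, with probability $1-o(1)$, those $K$ items are displayed in every remaining round.*

*Proof of Theorems 1 and 2.* By construction, the calendar has $O(1)$ pieces and Phase 3 ends at a round $t_3=O(n)$.

Lemma 2 starts an induction on $c$. We pass from $c$ to $c+1$ by Lemma 3(a) if $c\notin\Gamma$, and by Lemmas 3(b) and 4 if $c\in\Gamma\setminus\{j\}$. The stages last at most $(D-1)n$ rounds in total, and every lift secures the head again. Hence (6) holds whenever it is needed.

There are $|\Gamma|-1\le K-1$ lifts, so no lift removes a target from the head. The final head consists of $\Gamma\setminus\{j\}$ and $1,\dots,K-|\Gamma|$.

After stage $j$, Lemma 3(b), (4) and (5) give $J_j\ge1+\Omega(1)$. All other items outside $P$ have $J_a\le1+o(1)$. Lemma 5 now gives the stated list. That list contains a suboptimal item, so each later round incurs regret bounded below by a positive constant. ∎

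### B.2 Proof of Theorem 3

For $K=1$, PBM-UCB makes the same choices as CascadeUCB1 with $w$ replaced by $pw$. We may thus take $E_a=R_a$.

Call items $1,\dots,i$ *good* and the others *bad*. A bad item is clicked with probability less than $1/2$. Let $V(t)$ be the largest good index, so that $V(t)\ge\sqrt{\lambda_t/t}$.

Choose $\varepsilon\in(0,1)$ with $2(1+\varepsilon)^5w_{i+1}\le w_i$. For partial sums $C_k$ of i.i.d. Bernoulli variables with mean $r$, and any $y>0$,

$$\Pr\Big\{\exists k:\ C_k\le \frac{rk}{1+\varepsilon}-y\Big\}\le e^{-\rho y},\qquad \Pr\{\exists k:\ C_k\ge(1+\varepsilon)rk+y\}\le e^{-\rho y}.\tag{7}$$

Here $\rho>0$ depends only on $\varepsilon$. These bounds follow from Ville's inequality and $\mathbb Ee^{\pm\rho C_1}\le\exp(r(e^{\pm\rho}-1))$.

Fix $y_0$ with $Le^{-\rho y_0}\le\varepsilon/4$. Put $H_0=0$, $H_{k+1}=2H_k+2y_0+2$ and $H=H_m$. Let $t_*$ be a sufficiently large integer constant, and let $Q=L\max\{t_*,\lceil2+6(1+H)^2\rceil\}$.

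Let $\nu(S,v,t)$ be the positive root of $\nu v=S+\sqrt{\lambda_t\nu}$. Then $U_b(t)\ge v$ exactly when $R_b\le\nu(S_b,v,t)$. Define the potential

$$\Phi_t=\sum_{b\text{ bad}}\big(\nu(S_b(t),V(t),t)+1-R_b(t)\big)^+.$$

Round $t$ is **$k$-healthy** if $\Phi_t\le Q$ and $S_b\le H_k\sqrt{\lambda_tR_b}$ for all bad $b$.

**Lemma 6.** *Let $t\ge t_*$, and suppose that all bad $b$ satisfy $S_b\le H\sqrt{\lambda R_b}$ at rounds $t$ and $t+1$. If round $t$ shows a good item, then $\Phi_{t+1}\le Q$. Otherwise $\Phi_t\ge1$ and*

$$\Phi_{t+1}\le\Phi_t-\frac1{1+\varepsilon}+\frac{2}{V(t)}\mathbf 1\{\text{click in round }t\}.$$

Consequently, as long as no bad item is clicked, a $k$-healthy state with $k\le m$ remains $k$-healthy. During that time, fewer than $2Q$ consecutive rounds show bad items.

**Lemma 7.** *There is $c>0$, depending only on the instance and $m$, with the following property. Suppose $q$ is constant on $[s,t)$, where $s\ge t_*$, and round $s$ is $k$-healthy with $k<m$. Then round $t$ is $(k+1)$-healthy with conditional probability at least $c$.*

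*Proof of Theorem 3.* With probability at least $2^{-t_*}$, no bad item is clicked before round $t_*$. That round is then $0$-healthy, since $\nu(0,V(t_*),t_*)\le t_*$.

By Lemma 7, any given round $t\in[t_*,T-2Q]$ is $m$-healthy with probability at least $2^{-t_*}c^m$. From such a state, a good item appears in $[t,t+2Q)$ with probability at least $2^{-2Q}$. Summing over disjoint windows of length $2Q$ proves the theorem. ∎

## Appendix C: Additional Proofs

### C.1 Proof of Lemma 1

Fix $\beta\in(1/4,\alpha/4)$. Along the successive increments of $R_a$, the process $S_a-w_aE_a$ is a martingale whose increments lie in intervals of length one. The Azuma–Hoeffding inequality and a union bound give

$$|S_a-w_aE_a|\le1+\sqrt{\beta R_a\log n}$$

throughout Phase 1, except with probability $O(t_1n^{-2\beta})=o(1)$. For $n^{1/4}\le t\le t_1$, it follows that

$$w_a\le U_a(t)\le w_a+\frac2p\sqrt{\lambda_n/R_a}.$$

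Consider a non-standard round in this range. Let $i$ be the first position holding a wrong item $b$. Then $b>i$ and $U_b\ge U_i\ge w_i$, so $R_b=O(\log n)$. In this round, $R_b$ increases with conditional probability at least $\pi_K$. The expected number of such rounds is therefore $O(\log n)$.

By Markov's inequality, Phase 1 has at most $2n^{1/4}$ non-standard rounds with probability $1-o(1)$. This proves the claim for $a>K$. The claim for $a\le K$ follows from Chebyshev's inequality for the click and examination martingales, whose variances are $O(t_1)$. ∎

### C.2 Proof of Lemma 2

**Step 1: the optimal items stay in order.** In this step, implied constants do not depend on $M$. Note that $t_2=\Theta(Mn)$. For $a\le K$, put

$$m_a(t)=\frac{w_at_1}{t_1+(p_a/\pi_a)(t-t_1)}=\Theta(M\Lambda/t).$$

Since $p_a/\pi_a$ is nondecreasing in $a$, we have $m_a\ge(1+5\delta)m_{a+1}$ for $a<K$. We claim that for $t_1<t\le t_2+1$,

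$$R_a(t)=O\Big(\frac{t^2}{M^2n}+n^{-1/4}t\Big)\quad(a>K),\qquad U_a(t)=m_a(t)\big(1+O(M^{-1/2})\big)\quad(a\le K).\tag{8}$$

Assume inductively that at all earlier rounds of Phase 2, we have $U_1>\dots>U_K\ge m_K/2$. If $a>K$ is displayed at such a round $r$, then

$$\frac{S_a+\sqrt{\lambda_rR_a}}{pR_a}\ge U_a(r)\ge U_K(r)=\Omega(M\Lambda/r).$$

As $S_a=O(n^{1/4})$, this gives the first bound in (8).

The number of non-standard rounds of Phase 2 before $t$ is therefore $O(t/M)$. For $a\le K$, we obtain

$$E_a(t)=\big(\pi_at_1+p_a(t-t_1)\big)\big(1+O(1/M)\big).$$

Also $\sqrt{\lambda_tR_a}=O(\sqrt M\Lambda)=O(M^{-1/2})S_a$. This proves the second bound and, for large $M$, continues the induction. In particular,

$$U_a(t)\ge(1+4\delta)U_{a+1}(t)\qquad(a<K).\tag{9}$$

**Step 2: from round $n^{9/10}$ on, items $a>K$ appear only in the last position.** Assume $K\ge2$, since otherwise there is nothing to prove. Fix $a>K$ and put $\sigma=E_a/(pR_a)\in[1,1/p]$.

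For $t\ge n^{4/5}$, the last standard round $s\le t$ satisfies $t-s=O(t/M)$. At that round $\sqrt{\lambda_s/R_a}\le U_a(s)\le U_K(s)$. Together with (8), this shows that $R_a$ is $\Theta(t^2/n)$ at both $s$ and $t$. Hence $S_a=o(\sqrt{R_a})$, and at both rounds

$$U_a=(1+o(1))\frac{\sqrt{\lambda_t}}{p\,\sigma\sqrt{R_a}}.$$

Suppose $a$ appears above the last position at round $t$. By (8) and (9),

$$U_a(t)\ge U_{K-1}(t)\ge(1+3\delta)U_K(s)\ge(1+3\delta)U_a(s).$$

Since $R_a$ is nondecreasing, this forces

$$\sigma(t)\le\sigma(s)/(1+2\delta).\tag{10}$$

Call a maximal run of non-standard rounds *exceptional* if it contains such a round $t$. One display changes $\sigma$ by $o(1)$, and a display in the last position cannot increase it. Applying (10) to the last such round, each exceptional run divides $\sigma$ by at least $1+\delta$. Outside these runs $\sigma$ does not increase. There are thus only $O(1)$ exceptional runs.

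Split $[n^{4/5},n^{9/10}]$ into a large constant number of intervals of the form $[n^\gamma,n^{\gamma'}]$. Each run meets at most two of them, so some interval meets no exceptional run. On that interval, $R_a$ grows by a factor tending to infinity, through last-position displays alone. At its end $\sigma=1+o(1)$. From then on, (10) is impossible because $\sigma\ge1$.

**Step 3: the remaining indices equalize.** From round $n^{9/10}$ on, the head fills the top $K-1$ positions. Every $a\ge K$ then has $E_a=(1+o(1))pR_a$. For $a>K$ this is Step 2. For $a=K$, it holds because (9) keeps $K$ out of higher positions throughout Phase 2.

When $E_a\le2pR_a$, an unclicked display in the last position cannot raise $J_a$, since

$$E_a\big(\sqrt{R_a+1}-\sqrt{R_a}\big)\le p\sqrt{R_a}.$$

Thus $\max_{a\ge K}J_a$ is nonincreasing from round $n^{9/10}$ on.

Every $a\ge K$ ends the phase with $R_a=\Theta(n)$, by the bounds above, whose derivation also applies when $K=1$. Its last display therefore occurs at a round of order $n$, and at that round $J_a\ge\ell$. The display changes $J_a$ by $O(1/n)$. The later growth of $\lambda_t$ changes it by $O(z_a/\log n)$. At round $t_2+1$ we conclude that

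$$J_K=\ell-o(1),\qquad \ell-O(\eta)\le J_a\le\ell\quad(a>K).$$

By (5), $(g(X_K)+\sqrt{x_K})/x_K=\ell+o(1)$, and $x_a^{-1/2}=\ell+o(1)$ for $a>K$. Counting displays in the last position gives

$$\sum_{a\ge K}x_a=X_K+L-K+o(1).$$

The limiting solutions $x_a$ are strictly decreasing in $\ell$, and at $\ell=1$ their sum is $X_K+L-K$. Hence $\ell=1+o(1)$, $x_K=X_K+o(1)$, and $x_a=1+o(1)$ for $a>K$.

This proves (R1). For large $M$ we have $g'(X_K)>\kappa_{K+1}w_K$, so (R2) holds with $b=K$. Condition (R3) is empty. Finally, head items have $E_a=\Omega(Mn)$ and satisfy (9), so the head is secured. ∎

### C.3 Proof of Lemma 3

We first derive a drift formula. Consider an interval $[r_0,r_1)$ on which the head fills the top $K-1$ positions and the rate in round $r$ is $\kappa(r)=O(1)$. For $a\notin P$,

$$h_a(r_1)-h_a(r_0)=\frac1n\sum_{\substack{r_0\le r<r_1\\ a\text{ displayed}}}\Big[\kappa(r)w_a-g'(x_a(r))+o(1)\Big]-\Theta\!\Big(\frac{z_a(r_0)(r_1-r_0)}{n\log n}\Big)+O(\eta).\tag{11}$$

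The terms arise as follows.

- Each display has click probability $\kappa(r)w_a\Lambda/n$. New clicks therefore contribute $(\kappa(r)w_a+o(1))/n$ per display, with total error $O(n^{1/3}/\Lambda)=O(\eta)$.
- Each increment of $R_a$ changes $\sqrt{x_a}-\ell E_a/(pn)$ by $(-g'(x_a)+o(1))/n$. At most $n^{2/3}$ displays fail to increment $R_a$.
- Old clicks contribute $-z_a(r_0)\sqrt{\lambda_n}\,(\lambda_{r_0}^{-1/2}-\lambda_{r_1}^{-1/2})$. This is the negative $\Theta$-term, since $r_0,r_1=\Theta(n)$.

We apply (11) up to the first round at which the head fails to fill the top positions. The estimates below give $J_a\le1+\delta+o(1)$ for all $a\notin P$, up to and including that round. By (6), no such round occurs.

**The handover.** Choose a constant $\varepsilon>0$ small enough that the window $[s,s+\varepsilon n]$ ends within the first half of the first segment of the stage, and that $g'(1+2\varepsilon)<\kappa_cw_c$.

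The rate is $\kappa_c$ throughout the window. This remains true if $s$ slightly precedes the stage, because the preceding stage or lift ends at rate $\kappa_c$.

By (3), (R1), (R2) and the monotonicity of $g'$, there is a constant $\beta>0$ such that the bracket in (11) is at least $\beta$ for item $c$. It is at most $-\beta$ for the outgoing item $b$ and for every $a>c$.

Since $z_c(s)=O(\eta)$, formula (11) gives $h_c\ge-O(\eta)$ throughout the window. Any other item in the last position has $J_a\ge J_c$, and hence $h_a\ge-O(\eta)$. As $\eta=o(1/\log n)$, the items in (R3) are never displayed.

For $a=b$ or $a>c$, after $d$ displays we have $h_a\le O(\eta)-\beta d/n$. Each such item is therefore displayed only $O(\eta n)$ times. At the end of the window, items $a>c$ still satisfy (R1), while $h_b\le O(\eta)$ and $h_c\ge\beta\varepsilon/2$.

**The excursion.** Fix a large constant $C'$. After the window, item $c$ keeps the last position as long as $h_c>C'\eta$, because undisplayed items cannot increase their normalized indices.

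Put $x=1+(t-s)/n$. From round $s$ until $h_c$ first falls to $C'\eta$ after the window, item $c$ is displayed in all but $o(n)$ rounds. Hence

$$x_c=x+o(1),\qquad z_c=\varphi_c(x)+o(1),\qquad h_c=\varphi_c(x)-g(x)+o(1).$$

By (4), this also gives $J_c\le1+\delta+o(1)$.

If $c\in\Gamma$, then (4) shows that $c$ keeps the position until the stage ends.

If $c\notin\Gamma$, extend $\varphi_c$ slightly past $X_c$ with its last slope. This agrees with the initial rate of stage $c+1$. The function $\varphi_c-g$ is positive on $(1,X_c)$ and crosses zero with negative slope at $X_c$. The first round $s'$ after the window with $h_c\le C'\eta$ is thus within $o(n)$ of the end of the stage. At $s'$, item $c$ satisfies (R2) for $c+1$.

In either case, $b$ has been undisplayed for $\Theta(n)$ rounds since the window. Since $z_b=\Omega(1)$, formula (11) gives

$$h_b\le O(\eta)-\Omega(1/\log n).$$

So $b$ now satisfies (R3). Items $a>c$ have $z_a=O(\eta)$, so their excess changes by only $O(\eta)$, and they retain (R1). All displays of items outside $P$ were in the last position, which preserves $E_a=pR_a+o(n)$. ∎

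### C.4 Proof of Lemma 4

In any list of items from $\{1,\dots,j\}$, an honest user's click probability falls from one position to the next by a factor of at least

$$\frac{w_j}{(1-w_j)w_1}\ge1+5\delta.\tag{12}$$

Call a list *sorted* if its $x$- and $z$-values have deterministic limits, with the $z$-limits strictly decreasing and the $x$-limits nondecreasing along the list. By (5), a sorted list is in decreasing order of index.

While all its items are displayed, their $x$-values grow equally, up to $o(1)$. By (12), their $z$-gaps cannot shrink by more than $o(1)$. Their relative order therefore persists.

After Phase 2 the head is sorted, with $x_a=t_2/n+o(1)$ and $z_a=M\pi_aw_a+o(1)$. It stays sorted during the stages, where it fills the top positions and has deterministic click probabilities. The argument below shows that each lift also leaves a sorted head.

**The honest burst.** Measure time in units of $\Lambda$ rounds. During the burst, all $x$-values change by $o(1)$. The items of $P\cup\{c\}$ have $J_a\ge1+\Omega(1)$ and remain displayed.

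We have $x_c<2$ and $x_a\ge4/\mu$ for $a\in P$. By (5), up to uniform $o(1)$ errors, $J_c$ grows at speed at least $\mu/2$, while each head index grows at speed at most $\mu/4$.

Item $c$ therefore passes the head items one at a time. Between crossings all click probabilities are fixed. The crossing times thus have deterministic limits, which do not depend on $M_c$.

For large $M_c$, the burst ends with the list $(c,P)$. Its limiting values are

$$\bar x_a=O(1),\qquad \bar z_a=M_cr_a+O(1),$$

where $r_a$ is the honest click probability of $a$ in that list. Here and below, the $O(1)$ terms do not depend on $M_c$. By (12), the list is sorted.

**The wait.** Let $b$ be the last item of this list. The other items form the new head. After $\tau n$ rounds at rate $\kappa_{c+1}$, as long as $h_b>C'\eta$, the list is unchanged and

$$h_b=F(\tau)+o(1),\qquad F(\tau)=\bar z_b+\kappa_{c+1}w_b\tau-g(\bar x_b+\tau).$$

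The function $F$ is strictly concave and $F(0)>0$. It tends to $-\infty$, because $\kappa_{c+1}w_b<1$. **Define $\tau_c$ as its positive zero.** Then $F'(\tau_c)<0$.

The first round with $h_b\le C'\eta$ is therefore within $o(n)$ of the end of the lift, and $b$ satisfies (R2) there. Items outside the list have not been displayed, so (R1) and (R3) persist.

At this round, $z_b=g(x_b)+o(1)$ and $x_b=\Omega(M_c)$. Every new head item has

$$x_a=x_b-O(1),\qquad z_a\ge(1+5\delta)z_b-O(1).$$

Hence $J_a\ge1+5\delta-O(M_c^{-1/2})-o(1)$. For large $M_c$, the new head is secured and sorted. ∎

### C.5 Proof of Lemma 5

Let $C_k$ count the clicks on one of the $K$ items in the first $k$ rounds of Phase 4. Stopped when the displayed set first changes, $\exp(\mu k/2-C_k)$ is a supermartingale. So, except with probability $Ke^{-n^{1/3}}$, all $K$ items satisfy $C_k\ge\mu k/2-n^{1/3}$ up to that time.

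For $k\le n$, the quantity $\lambda_t$ changes by a factor $1+o(1)$. Up to this factor, the numerator of $J_a$ gains at least $\mu k/(2\Lambda)-o(1)$. The denominator, initially $\Theta(1)$, gains at most $k/(pn)$. Since $n/\Lambda\to\infty$, we have $J_a\ge1+\varepsilon_0$. Undisplayed items still have $J_a\le1+o(1)$.

For $k>n$, each displayed item has

$$U_a\ge\frac{\mu k/2-n^{1/3}}{t_3+1+k}\ge\mu',$$

where $\mu'>0$ does not depend on $A$. Each undisplayed item has

$$U_a\le\frac2p\sqrt{\lambda_T/n}\le\frac2p\sqrt{\alpha/A}.$$

This is less than $\mu'$ for large $A$. The displayed set therefore never changes. ∎

### C.6 Proof of Lemma 6

The defining equation of $\nu$ gives, for $r\ge1$ and $t'\ge t$,

$$\frac{\partial\nu}{\partial S}\le\frac2v,\qquad \nu(S,v/r,t)\le r^2\nu(S,v,t),\qquad \nu(S,v,t')\le\frac{\lambda_{t'}}{\lambda_t}\nu(S,v,t).$$

The assumed bound on $S_b$ and the inequality $V(t+1)\ge\sqrt{\lambda_{t+1}/(t+1)}$ imply

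$$\nu(S_b(t+1),V(t+1),t+1)\le(1+H)^2(t+1).$$

Changing the last argument of $\nu$ from $t$ to $t+1$ therefore adds at most $L(1+H)^2(t+1)/(t\log t)$ to the potential. For large $t_*$, this is at most $\varepsilon/(1+\varepsilon)$.

If a bad item $b$ is shown, then $U_b(t)\ge V(t)$, so its term in $\Phi_t$ is at least one. The increment of $R_b$ lowers that term by one. A click raises it by at most $2/V(t)$. Since $V(t+1)\ge V(t)$, the stated inequality follows.

If a good item $a$ is shown, write $R_a=R_a(t)$. Every bad $b$ has $\nu(S_b,V(t),t)\le R_b$. Moreover, $V(t+1)\ge V(t)R_a/(R_a+1)$. The new term of $b$ is thus at most $2+3R_b/R_a$. If that term exceeds one, then

$$(1+H)\sqrt{\lambda_{t+1}/R_b}\ge U_b(t+1)\ge V(t+1)\ge\sqrt{\lambda_{t+1}/(2R_a)}.$$

So $R_b/R_a\le2(1+H)^2$, and $\Phi_{t+1}\le Q$. ∎

### C.7 Proof of Lemma 7

Put $\gamma=qw_i$, $\beta=qw_{i+1}$ and $\theta=\gamma/(1+\varepsilon)^2$. Then $\theta/(1+\varepsilon)\ge2(1+\varepsilon)^2\beta$.

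Generate a click in round $r$ when an independent uniform variable $\xi_r$ falls below the displayed item's click probability. Where needed, extend each item's sequence of outcomes beyond round $t$ by independent draws.

**Case 1: $V(s)\ge\theta$.** Let the good item $a$ attain $V(s)$. Consider three events.

1. For every $d$, item $a$ receives at least $\theta d-y_0$ clicks in its next $d$ displays.
2. For every $d$, each bad item receives at most $(1+\varepsilon)\beta d+y_0$ clicks in its next $d$ displays.
3. For every $r\in[s,t)$, at most $(1+\varepsilon)\beta(t-r)$ of $\xi_r,\dots,\xi_{t-1}$ are below $\beta$.

By (7), the first two fail with total probability at most $\varepsilon/4$.

For the third, recall that the running averages of nonnegative i.i.d. variables form a reverse martingale. They ever exceed $1+\varepsilon$ times their mean with probability at most $1/(1+\varepsilon)$. Reading the $\xi$'s backward from round $t-1$, the third event has probability at least $\varepsilon/2$. All three events thus hold with probability at least $\varepsilon/4$.

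For large $t_*$, we have $R_a(s)V(s)\ge\sqrt{\lambda_s}\ge y_0(1+\varepsilon)/\varepsilon$. After $d$ further displays of $a$, the first event gives

$$V\ge\frac{R_a(s)V(s)-y_0+\theta d}{R_a(s)+d}\ge\frac{\theta}{1+\varepsilon}\ge2(1+\varepsilon)^2\beta.\tag{13}$$

Whenever a bad item $b$ is displayed, $U_b\ge V$. The second event then gives

$$S_b\le S_b(s)+y_0+\tfrac12R_bU_b=S_b(s)+y_0+\tfrac12\big(S_b+\sqrt{\lambda R_b}\big).$$

Rearranging, and allowing one more click in that round, we obtain $S_b\le H_{k+1}\sqrt{\lambda R_b}$ throughout $[s,t]$. Lemma 6 therefore applies.

Let $r$ be the round after the last good display in $[s,t)$, or let $r=s$ if there is none. Then $\Phi_r\le Q$. Rounds $r,\dots,t-1$ show bad items, and they lower the potential by a total of $(t-r)/(1+\varepsilon)$ before clicks are counted. By the third event and (13), their clicks add at most the same amount. Hence $\Phi_t\le Q$, and round $t$ is $(k+1)$-healthy.

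**Case 2: $V(s)<\theta$.** Here $q>0$. We show that, with probability bounded below, no bad item is clicked before either $V$ reaches $\theta$ or the interval ends. The state is then still $k$-healthy, and Case 1 applies from that stopping time.

Put $d=\lceil1/\gamma\rceil$, so that $\beta d\le1$. Consider the event that none of the next $2Qd$ bad displays is clicked and at least one of the next $d$ good displays is clicked. Using separate uniform sequences for good and bad displays, its probability is at least

$$(1-\beta)^{2Qd}(1-e^{-1})\ge\tfrac12\,4^{-2Q}.$$

By Lemma 6, on this event the first click is on a good item.

Suppose that click occurs at round $r$, on item $a$, while $v=V(r)<\theta$. Put $\theta'=(1+\varepsilon)\theta=\gamma/(1+\varepsilon)$. Apply (7) with $y=1-\theta'\ge\varepsilon/2$. With conditional probability at least $1-e^{-\rho\varepsilon/2}$, for every $l\ge1$, item $a$ gets at least $\theta'l$ clicks in its first $l$ displays from round $r$ on.

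Since $R_a(r)\le r$, after $l\le\lceil r/\varepsilon\rceil$ consecutive displays its index is at least

$$v+(\theta'-v)\frac{l}{r+l}\ge v\Big(1+\frac{\varepsilon^2l}{3r}\Big).$$

Every other index is at most $v\sqrt{\lambda_{r+l}/\lambda_r}\le v(1+l/(r\log r))$. If $\log t_*>3/\varepsilon^2$, item $a$ therefore remains displayed. By $l=\lceil r/\varepsilon\rceil$, its index is at least $\theta'/(1+\varepsilon)=\theta$, unless the interval has already ended.

Multiplying the probability bounds gives the lemma with $c=\tfrac{\varepsilon}{8}\,4^{-2Q}(1-e^{-\rho\varepsilon/2})$. ∎
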